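# A short proof of the logarithmic bound for branching on component bounds in a branch-and-price algorithm

Claude

*Autonomous unpublished manuscript*

**Subject Category**

Integer Programming: branching rules for column generation.

**Abstract**

Vanderbeck (2000) showed that, when the columns of a Dantzig-Wolfe master form a finite set of nonnegative integer vectors, any fractional solution can be cut off by branching on the columns that satisfy a few bounds on their components. If the fractional parts of the master variables add up to $f \ge 1$, then $\lfloor \log_2 f\rfloor+1$ bounds suffice; if $f<1$, none is needed. We prove this theorem by a direct count, in place of the splitting lemma and the induction of the original proof. The argument adapts an idea of Frankl and Pach (1983). It also shows that the minimum number of bounds is always attained with lower bounds alone.

## Introduction

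A branch-and-price algorithm works with a master program that has one integer variable $\lambda_q$ for each point $q$ of a finite set $Q\subseteq\mathbb N^n$ of columns. To eliminate a fractional solution of the linear relaxation, one looks for a subset $\hat Q\subseteq Q$ for which $\alpha=\sum_{q\in\hat Q}\lambda_q$ is not an integer, and imposes

$$
\sum_{q\in\hat Q}\lambda_q\le\lfloor\alpha\rfloor
\qquad\text{or}\qquad
\sum_{q\in\hat Q}\lambda_q\ge\lceil\alpha\rceil . \tag{1}
$$

The column generation subproblem must then recognise the members of $\hat Q$, so this set should have a short description. A convenient one is a list of bounds on individual components of $q$.

As an illustration, take a cutting stock problem with two sheets of width 2 and three items of width 1, each required once. A fractional solution gives the value $\frac12$ to each of the patterns

$$
(1,1,0),\qquad(1,0,1),\qquad(0,1,1),\qquad(0,0,0).
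$$

Any single bound selects an even number of these patterns, so it is of no use in (1). The two bounds $q_1\ge1$, $q_2\ge1$ select one pattern and give $\alpha=\frac12$. If we reverse either bound, or both, the sum is still fractional. We shall see that every smallest set of bounds with a fractional sum behaves in this way, and that this is why it is small.

Vanderbeck and Wolsey (1996) showed that a suitable $\hat Q$ can always be described by lower bounds. Allowing upper bounds as well, Vanderbeck (2000, Proposition 3) proved that logarithmically many bounds are enough. This is the main theoretical result of that paper, and it limits the changes that one branching step causes in the subproblem. Component bounds also underlie the generic scheme of Vanderbeck (2011). See Desrosiers *et al.* (2024) for a general account of branch-and-price.

Vanderbeck's proof is the simplest earlier one known to us. It has two stages. A lemma first picks two fractional columns, constructs a threshold that separates them, and keeps the lighter side, whose share of the fractional parts is positive and at most one half. An induction on $\log f$ then applies the theorem to the restriction of $\lambda$ to that side. Our proof needs neither stage. It takes a smallest set of bounds with a fractional sum and counts the pieces into which these bounds divide $Q$.

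The idea behind the count comes from extremal set theory. In the linear algebra proof of the Sauer-Shelah lemma that goes back to the work of Frankl and Pach (1983) on null designs, one takes a minimal set whose supersets have nonzero total weight, and finds that every intersection pattern with that set has nonzero weight. We use this device modulo 1. We then pair the patterns, in order to bound a total weight rather than a number of points. No outside result is used.

Section 1 fixes the notation. Section 2 proves the theorem and derives its versions for lower bounds and for binary encodings, together with a separation procedure. Section 3 contains closing remarks.

## 1 Fractional Master Solutions and Component Bounds

Throughout, $Q\subseteq\mathbb N^n$ is finite, $\lambda\in\mathbb R_+^{Q}$ has at least one non-integer entry, and logarithms are to base 2. The constraints of the master play no role. The results therefore apply to every fractional feasible solution at every node of the branch-and-bound tree.

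A *component bound* $\beta$ is a condition $q_i\ge v$ (a lower bound) or $q_i<v$ (an upper bound), with $i\in\{1,\dots,n\}$ and $v\in\mathbb N$. Its negation $\beta^c$ is again a component bound. For a set $B$ of component bounds, $Q(B)$ denotes the set of columns that satisfy all of them, so that $Q(\emptyset)=Q$.

Define the *weight* of $S\subseteq Q$ by

$$
w(S)=\sum_{q\in S}\bigl(\lambda_q-\lfloor\lambda_q\rfloor\bigr),
$$

and put $f=w(Q)>0$. Weights are nonnegative and add over disjoint sets. Since $w(S)$ and $\sum_{q\in S}\lambda_q$ differ by an integer, $S$ can serve as $\hat Q$ in (1) exactly when its weight is fractional, that is, not an integer.

## 2 Branching on a Smallest Set of Component Bounds

Let

$$
\delta=\max\{0,\ \lfloor\log f\rfloor+1\}.
$$

The maximum matters only for $f<\frac12$, where the second term is negative. Vanderbeck's proof reads the bound in the same way, as the least $l\in\mathbb N$ with $f<2^l$.

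### 2.1 The logarithmic bound

**Proposition 1** (Vanderbeck, 2000)
*Let $Q\subseteq\mathbb N^n$ be finite and let $\lambda\in\mathbb R_+^Q$ be non-integral. Then $\sum_{q\in Q(B)}\lambda_q$ is fractional for some set $B$ of at most $\delta$ component bounds.*

**Proof**
Some $Q(B)$ has fractional weight: if $\lambda_{q^*}$ is fractional, the bounds $q^*_i\le q_i<q^*_i+1$, $i=1,\dots,n$, select $q^*$ alone. Among all such $B$, take $B=\{\beta_1,\dots,\beta_k\}$ with $k$ minimum. If $k=0$ we are done, so let $k\ge1$.

The $2^k$ ways of imposing $\beta_j$ or $\beta_j^c$ for each $j$ divide $Q$ into $2^k$ disjoint *cells*. Call two cells *adjacent* if their choices differ for exactly one $j$. Their union is then defined by the other $k-1$ bounds, so, by the minimality of $k$,

$$
\text{the weights of two adjacent cells add up to an integer.} \tag{2}
$$

Thus a cell adjacent to one of fractional weight has fractional weight too. Every cell is reached from $Q(B)$ by negating one bound at a time, so

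$$
\text{all } 2^k \text{ cells have fractional, and hence positive, weight.} \tag{3}
$$

Pair each cell with the one that differs from it only at $j=k$. By (2) and (3), each of these $2^{k-1}$ disjoint pairs has weight at least 1. Hence $f\ge2^{k-1}$, that is, $k\le\lfloor\log f\rfloor+1$. ∎

### 2.2 Consequences of the proof

**Branching on lower bounds only**

Vanderbeck (2000, Section 2.2) remarks that the scheme of Vanderbeck and Wolsey, which is restricted to sets $\{q\in Q: q\ge p\}$, may require more than $\lfloor\log f\rfloor+1$ bounds. Statement (3) shows that, for a suitable $p$, the restriction costs nothing.

**Corollary 2**
*Under the assumptions of Proposition 1, let $k\le\delta$ be the least size of a set $B$ of component bounds for which $\sum_{q\in Q(B)}\lambda_q$ is fractional. Then $\sum_{q\in Q:\,q\ge p}\lambda_q$ is fractional for some $p\in\mathbb N^n$ with at most $k$ positive components.*

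**Proof**
If $k=0$, take $p=0$. Otherwise, one of $\beta_j$ and $\beta_j^c$ is a lower bound for each $j$, so one of the cells is defined by $k$ lower bounds. It has fractional weight by (3). Let $p_i$ be the largest threshold that these bounds impose on $q_i$, or $0$ if they impose none. The cell is then $\{q\in Q:q\ge p\}$. ∎

**Branching on a binary encoding of the columns**

Corollary 5 of Vanderbeck (2000) obtains a fractional sum by fixing at most $\delta$ binary digits of the columns, some to 0 and some to 1. It is enough to fix digits to 1.

**Corollary 3**
*Under the assumptions of Proposition 1, let $q\mapsto q'$ be an injective map from $Q$ to $\{0,1\}^{n'}$. There is a set $J\subseteq\{1,\dots,n'\}$ with $|J|\le\delta$ such that*

$$
\sum_{q\in Q:\ q'_l=1\ \forall l\in J}\lambda_q
$$

*is fractional.*

**Proof**
Give $q'$ the value $\lambda_q$, which leaves $f$ unchanged, and apply Corollary 2 to the image of $Q$. The resulting sum is nonzero, so some binary vector satisfies $q'\ge p$ and $p$ is itself binary. Take $J=\{l:p_l=1\}$. ∎

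**Computing a set of at most $\delta$ bounds**

The original proof yields a polynomial separation procedure, and so does ours. Minimality was used only to obtain (2). Hence any $B$ for which $Q(B)$ has fractional weight and (2) holds satisfies (3) and $|B|\le\delta$.

Let $F$ be the set of columns with fractional $\lambda_q$, and start from the $2n$ bounds that isolate one of them. For each $\beta\in B$, group the columns of $F$ according to which bounds of $B\setminus\{\beta\}$ they satisfy. These groups are exactly the nonempty intersections of $F$ with unions of two adjacent cells, and columns outside $F$ have weight zero. So if every group has integer weight, (2) holds and we stop. Otherwise we replace $B$ by the $|B|-1$ bounds that define a group of fractional weight, and repeat.

There are at most $2n$ replacements. Each round requires at most $2n$ groupings, and each grouping takes $O(n|F|)$ operations by radix sorting. The total is $O(n^3|F|)$ arithmetic operations and comparisons. We do not claim that the resulting set has minimum size, or that the procedure is faster than repeated halving.

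## 3 Further Remarks

The count in Proposition 1 is exact on the cube. For $k\ge1$, take $Q=\{0,1\}^k$ and $\lambda_q=\frac12$ for all $q$, so that $f=2^{k-1}$ and $\delta=k$. Fewer than $k$ bounds leave some component unrestricted. They therefore select an even number of columns, whose weight is an integer. Thus the bound $\delta$ is attained for each of the values $f=1,2,4,\dots$

In practice one often prefers a branching sum whose fractional part is close to $\frac12$. By (2), the weight of each cell is congruent to $\pm w(Q(B))$ modulo 1. A smallest set of $k$ bounds therefore supplies $2^k$ candidates for (1), all at the same distance from the nearest integer. In particular, passing to the lower bound cell of Corollary 2 loses nothing under this criterion.
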